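\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\acc}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}

\title{On the Accuracy Attainable in Crowdsourcing\\ under Three-view Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assigning workers to labeling tasks is one of the applications behind the Three-view Cardinality Structure (TVCS). Each worker takes at most $b$ tasks, each task receives at most $c$ workers, and the total number of assignments is bounded. A linear objective can be maximized exactly under these constraints, but the accuracy of the Bayes rule is neither linear nor submodular. We ask how much accuracy a polynomial-time algorithm has to give up. For any fixed number of classes and all $b\ge1$, $c\ge3$, we show that the answer is $\Theta(\sqrt{\min\{b,c\}}/b)$ unless $\mathrm{NP}=\mathrm{RP}$. The lower bound holds in the original binary model, where the case $c\le2$ is solved by a single TVCS projection. For a large number $M$ of classes and $c\ge b\log_2M$, the answer is $\Theta(\min\{1,\sqrt{(\log\log M)/b}\})$. The analysis rests on an inequality for conditionally independent answers: if each one is deleted with probability $\delta$, under arbitrary correlation, then the accuracy falls by at most $2\delta$ times the entropy of the label.
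\end{abstract}

\section{Introduction}

A crowdsourcing platform has to decide who labels what, and its resources are limited per worker, per task, and in total. With $n$ workers and $m$ tasks, \citet{yang} write this decision as
\begin{subequations}\label{eq:main}
\begin{align}
\max_{X\in\{0,1\}^{n\times m}}\quad &\acc(X):=\frac1m\sum_{j=1}^m\acc_j(\{i:X_{ij}=1\})\label{eq:obj}\\
\text{subject to}\quad &\sum_jX_{ij}\le b\ \ \forall i,\qquad \sum_iX_{ij}\le c\ \ \forall j,\qquad \sum_{i,j}X_{ij}\le s.\label{eq:con}
\end{align}
\end{subequations}
Here $\acc_j(S)$ is the probability that the Bayes rule labels task $j$ correctly from the answers of the workers in $S$. The positive integers $b,c,s$ are their $\mathbf s^{\rm task},\mathbf s^{\rm worker},\mathbf s^{\rm total}$.

The constraints~\eqref{eq:con} form a Three-view Cardinality Structure (TVCS). Yang et al.\ prove that such constraints define an integral polytope, so the projection onto them is a linear program. They then use this projection in a gradient method for a smoothed version of~\eqref{eq:obj}, which they evaluate by experiments. This leaves a basic question: \emph{how close to the optimal accuracy can an efficient algorithm get, and how does the answer depend on the three budgets?}

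\begin{definition}{\bf (Loss)}
Let $\OPT$ be the optimal value of~\eqref{eq:main}. A randomized algorithm has loss $\delta$ on a class of instances if, on each of them, it always returns a feasible $X$ and $\E\,\acc(X)\ge\OPT-\delta$.
\end{definition}

Let $M\ge2$ be the number of classes. Throughout the paper,
\[
h:=\min\{b,c\},\qquad \Lambda:=2+\ln\log_2M .
\]
Assuming $\mathrm{NP}\ne\mathrm{RP}$, the best loss achievable in polynomial time behaves as follows.
\begin{itemize}
\item {\bf Fixed number of classes.} For all $b\ge1$ and $c\ge3$ it is $\Theta(\sqrt h/b)$. It therefore grows like $\sqrt c/b$ until the two budgets meet, and stays at order $1/\sqrt b$ afterwards. This covers the binary model of Yang et al.
\item {\bf Many classes.} For $c\ge\max\{3,b\log_2M\}$ it is $\Theta(\min\{1,\sqrt{\Lambda/b}\})$, with absolute constants. The number of classes costs a factor of order $\sqrt{\log\log M}$, and this factor is necessary.
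\item {\bf Total budget.} The third view does not affect these rates. The upper bounds hold for every $s$, and the lower bounds hold when $s$ is not binding.
\end{itemize}

Our algorithm solves a linear program over sets of workers, rounds it with small fluctuations in each worker's load, and deletes the excess assignments. These deletions are strongly correlated, so we need a bound on their effect that uses only their marginal probabilities. For the lower bound we make each task depend on either a scarce expert or a crowd of weak workers. Deciding which tasks use the crowd is then a hard discrepancy problem.

\section{Related Works}

Much of the work on task assignment replaces the accuracy by a tractable quantity. \citet{ho} and \citet{liliu} optimize bounds on the error of weighted voting. \citet{karger} determine, up to a constant factor, the budget needed for a target error when workers are drawn at random. \citet{tarable} study greedy assignment. For the accuracy itself, \citet{cao} and \citet{zheng} consider the selection of a jury for a single task, and the latter prove NP-hardness under Bayesian voting. \citet{sameki} optimize the number of interchangeable workers per task. Evaluating the accuracy exactly amounts, for two equally likely classes, to computing the total variation distance between product distributions, which is \#P-hard \citep{bhatt}. We know of no earlier work that determines the approximability of~\eqref{eq:main}.

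Problem~\eqref{eq:main} is also a welfare problem with $b$ copies of each item and bundles of size at most $c$. Rounding a linear program over bundles and then resolving conflicts is standard there \citep{feige,cvz}. Suppose that this program can be solved, and ignore the total budget. The rounding of \citet{npv} exceeds each supply by at most $c-1$, which gives loss $O(c/b)$. Independent rounding with a union bound gives $O(\sqrt{\log(2bc)/b})$. For fixed $M$, our upper bound improves on the order of both. A tight rate of order $1/\sqrt b$ is known for maximum multi-coverage \citep{barman}, whose objective is submodular.

Several of our tools have earlier sources. We use the Gram--Schmidt walk \citep{gsw} within the bit-by-bit rounding of \citet{lsv}; \citet{gsw} also treat the choice of one vector from each of several sets. What we need in addition is a bound that survives conditioning on the set chosen for one task. To solve the linear program, we follow \citet{lidesh} in approximating the objective by a sum of multiplicative functions, which for us are Hellinger transforms \citep{torgersen}. The submodularity of information under conditional independence is due to \citet{krause}. Amplifying a hardness gap by combining copies of an instance through a sign matrix is an idea of \citet{cnn}. Our reduction needs a lower bound on the tail of the row discrepancies, in place of their Euclidean norm.

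\section{Preliminary: Bayes Accuracy and Two Known Results}

We use the model of \citet{ds} with known, task-dependent parameters. Task $j$ has a label $y\in[M]$ with prior $\pi_j$. Worker $i$ answers $a\in[M]$ with probability $P_{ij}(a\mid y)$, and the answers are independent given $y$. All these numbers are rational and part of the input. Thus
\begin{equation}\label{eq:acc}
\acc_j(S)=\sum_{a\in[M]^S}\max_{y}\ \pi_j(y)\prod_{i\in S}P_{ij}(a_i\mid y),
\end{equation}
which is nondecreasing in $S$. The \emph{symmetric binary model} of \citet{yang} is the case where $M=2$, the priors are uniform, and worker $i$ is correct on task $j$ with probability $Q_{ij}$ under either label.

In that model two workers are exactly as accurate as the better one, since the Bayes rule follows the better one when they disagree. For $c\le2$ it is therefore enough to use one worker per task, and~\eqref{eq:main} is the TVCS projection with squared entries $|Q_{ij}-\frac12|$ and task budget one. A third worker can help although the second did not, so $\acc_j$ is not submodular.

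We rely on the following two results.

\begin{fact}[\citealp{gsw}, Theorem 1.3 of the arXiv version]\label{fact:gsw}
Given vectors $u_1,\dots,u_k$ of Euclidean norm at most $1$, one can sample $z\in\{\pm1\}^k$ in polynomial time so that $\E\exp\langle\theta,\sum_lz_lu_l\rangle\le\exp(20\|\theta\|^2)$ for every $\theta$.
\end{fact}

\begin{fact}[\citealp{petrank}]\label{fact:3dm}
There are constants $B\ge3$ and $\beta\in(0,1)$ such that the following is NP-hard. Given a family of triples on $3N$ elements, with each element in at most $B$ triples, distinguish whether it has $N$ disjoint triples or has at most $(1-\beta)N$ disjoint triples.
\end{fact}

\section{Assignment Algorithm}

This section gives the upper bound. The proofs for this section and the next are in the supplementary material.

\subsection{The Cost of Losing Workers}

We begin with a single task and omit the index $j$. Let $H(\pi)\le\ln M$ be the entropy of the label in nats.

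\begin{lemma}\label{lem:erase}
Let $T$ be a random subset of $S$ such that $\Prob(i\notin T)\le\delta$ for every $i\in S$. Then
\[
\acc(S)-\E\,\acc(T)\le2\delta H(\pi).
\]
\end{lemma}

The deletions may be arbitrarily correlated with each other, and the bound does not depend on $|S|$. In comparison, a union bound gives $\delta|S|$, and Pinsker's inequality gives order $\sqrt{\delta H(\pi)}$. The lemma is sharp up to its constant. Let the label consist of $k$ fair bits and let worker $i$ report the $i$-th bit. Deleting one uniformly chosen worker with probability $\delta k\le1$ costs $\delta k/2$.

\subsection{LP Relaxation}

Fix a small rational $\eta\in(0,1)$. At most $1/\eta$ tasks can use more than an $\eta$ fraction of the total budget each, and we enumerate them. A \emph{plan} is a set $J$ of at most $1/\eta$ tasks with an integer $0\le k_j\le\min\{c,n\}$ for each $j\in J$.
\begin{itemize}
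\item For $j\in J$, a set $S$ is \emph{admissible} if $|S|\le k_j$, and its \emph{charge} is $w_j(S)=k_j$.
\item For $j\notin J$, it is admissible if $|S|\le\min\{c,\eta s\}$, and its charge is $w_j(S)=|S|$.
\end{itemize}
The relaxation chooses a probability distribution $\mu_j$ on the admissible sets of each task:
\begin{align}
\max_\mu\quad&\frac1m\sum_{j,S}\mu_j(S)\,\acc_j(S)\label{eq:lp}\\
\text{subject to}\quad&\sum_j\sum_{S\ni i}\mu_j(S)\le b\ \ \forall i,\qquad\sum_{j,S}\mu_j(S)\,w_j(S)\le s.\notag
\end{align}
For unbounded $c$ this program has exponentially many variables, with coefficients that are hard to compute. It can nevertheless be solved to any fixed precision.

\begin{lemma}\label{lem:lp}
For fixed $M$ and $\eta$, one can compute in polynomial time a plan and a feasible solution of~\eqref{eq:lp}, with support of polynomial size, whose value is at least $\OPT-\eta$.
\end{lemma}

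\subsection{Rounding with Small Fluctuations}

For sets $S_1,\dots,S_m$, let $N_i=|\{j:i\in S_j\}|$ be the load of worker $i$, and let $W=\sum_jw_j(S_j)$. We will apply Lemma~\ref{lem:erase} after $S_j$ has been drawn, so we must control the loads conditionally on $S_j$. Write $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:round}
Let $\mu$ be feasible for~\eqref{eq:lp}, with all entries multiples of $2^{-L}$. In time polynomial in $n$, $L$ and the size of its support, one can jointly sample sets $S_j\sim\mu_j$ with the following property. Let $p\ge2$, and assume $p\le b$ if $b\le c$. Then for all $i,j,S$ with $\mu_j(S)>0$,
\[
\E\big[(N_i-\E N_i)_+^p\mid S_j=S\big]^{1/p}\le11\sqrt{ph},\qquad
\E\big[(W-s)_+\mid S_j=S\big]\le32\sqrt\eta\,s .
\]
\end{lemma}

Algorithm~\ref{alg} reserves a slack $\Delta$ at every worker. The slack makes deletions rare enough to cancel the entropy factor in Lemma~\ref{lem:erase}. Since the loads have Gaussian-type tails, cancelling a factor $\log M$ costs only $\sqrt{\log\log M}$.

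\begin{algorithm}[ht]
\caption{Relax, Round and Trim.}\label{alg}
\begin{enumerate}\itemsep0pt
\item Set $\Delta=30\sqrt{\Lambda h}$. If $\Delta\ge b$, return the empty assignment.
\item Compute $\mu$ by Lemma~\ref{lem:lp}.
\item For $S\ne\emptyset$, multiply $\mu_j(S)$ by $1-\Delta/b$ and round down to a multiple of $2^{-L}$. Put the remaining mass on $\emptyset$. Choose $L$ so that rounding moves mass at most $\eta$ per task.
\item Sample $S_1,\dots,S_m$ by Lemma~\ref{lem:round}.
\item Let every worker with more than $b$ tasks keep $b$ of them, chosen uniformly. If more than $s$ assignments remain, keep $s$ of them, chosen uniformly. Return the result.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $M\ge2$ and $\varepsilon>0$. With a suitable $\eta$, Algorithm~\ref{alg} runs in polynomial time and has loss at most
\[
\frac{36\sqrt{\Lambda h}}{b}+\varepsilon .
\]
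The budgets $b,c,s$ may be part of the input.
\end{theorem}

We have not optimized the constant, and the degree of the polynomial depends on $M$ and $\varepsilon$. The theorem identifies the achievable rate; we make no claim about practical running time.

\section{Matching Hardness}

The reduction has two ingredients. The first is a short list of sign vectors that exposes every dense pattern of errors. Here $B$ is the constant of Fact~\ref{fact:3dm}.

\begin{lemma}\label{lem:signs}
Let $1\le q\le u\le t$ and $R>8\cdot24^q\,t\ln(B+1)$ be integers. There are $g_1,\dots,g_R\in\{\pm1\}^t$ such that every $x\in\{-1,0,\dots,B-1\}^t$ with at least $u$ nonzero entries satisfies $|\langle g_r,x\rangle|\ge\sqrt{qu}/2$ for at least a $24^{-q}/2$ fraction of the indices $r$.
\end{lemma}

The second ingredient is a task that is sensitive to missing workers. Given a prior and one confusion matrix, let $\alpha(k)$ be the accuracy obtained from $k$ workers with that matrix. Call the pair a \emph{$(d,K)$-crowd} if
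\begin{equation}\label{eq:crowd}
\alpha(d)-\alpha(d-\ell)\ge\gamma_0\min\{1,K\ell/d\}\quad\text{for }0\le\ell\le d,\qquad\gamma_0:=1/1250 .
\end{equation}

\begin{lemma}\label{lem:crowd}
For every odd $d\ge3$, the symmetric binary model contains a $(d,1)$-crowd. For integers $K\ge2$, $d\ge2K^2$ and $M\ge2^{K^2+1}$, there is a $(d,K)$-crowd with $M$ classes.
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property. Fix $b\ge1$, $c\ge3$ and $M\ge2$, and put
\[
\lambda=\min\{h,\ \Lambda,\ 1+\ln(c/h)\},\qquad G=\frac{\gamma\sqrt{\lambda h}}{b}.
\]
Given an instance with $s=nm$ and a number $v$, it is NP-hard to distinguish $\OPT\ge v$ from $\OPT\le v-G$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has loss $G/2$. For $M=2$ both claims hold in the symmetric binary model.
\end{theorem}

Since $\lambda\ge1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match for every fixed $M$; take $\varepsilon=1/b$. If $c\ge b\log_2M$, then $h=b$ and $\lambda\ge\min\{b,\Lambda/2\}$. The loss never exceeds $1$, so in this range the two bounds match uniformly in $M$. These are the rates announced in the introduction.

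\section{Case Study: The Smoothed Objective}

The optimal loss tends to zero as $b$ grows. This section shows that the objectives used so far do not have this property, even if they are maximized exactly.

Take the symmetric binary model with two workers, $2b$ tasks, $c\ge2$ and $s\ge2b$. Both workers have quality $3/4$ on $b$ easy tasks and quality $2/3$ on $b$ hard tasks. The sigmoid objective of \citet{yang} equals the expected posterior probability of the true label. A direct calculation gives the following values.
\begin{center}
\begin{tabular}{l|ccc|ccc}
\hline
&\multicolumn{3}{c|}{Accuracy}&\multicolumn{3}{c}{Sigmoid objective}\\
Number of workers&0&1&2&0&1&2\\\hline
Easy task&$1/2$&$3/4$&$3/4$&$1/2$&$5/8$&$7/10$\\
Hard task&$1/2$&$2/3$&$2/3$&$1/2$&$5/9$&$3/5$\\\hline
\end{tabular}
\end{center}
The sigmoid increments on an easy task, $1/8$ and $3/40$, both exceed those on a hard task, $1/18$ and $2/45$. The unique maximizer therefore puts both workers on all easy tasks. So does the maximizer of any linear objective whose weights are positive and strictly increasing in $Q_{ij}$. This assignment has accuracy $5/8$, whereas one worker per task gives $17/24$. The loss is at least $1/12$ for every $b$.

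\section{Conclusion}

We have determined how well the Bayes accuracy can be maximized under three-view cardinality constraints. For a fixed number of classes and $c\ge3$, the unavoidable loss has order $\sqrt{\min\{b,c\}}/b$. When $c\ge b\log_2M$, many classes multiply it by order $\sqrt{\log\log M}$, until it becomes constant. When $M$ grows and $c$ is smaller, our bounds can differ by a factor $O(\sqrt{\log\log M})$, and we leave that case open.

\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}

\section{Proof of Lemma~\ref{lem:erase}}

Both sides are continuous in the prior and the confusion matrices, so we assume that all their entries are positive. We may take $\delta\le1$. Deleting further workers at random only lowers $\acc(T)$, so we also assume $\Prob(i\notin T)=\delta$ for all $i\in S$.

Let $Y$ be the label and $A_i$ the answer of worker $i$. Fix $T$ for now and put $D=S\setminus T$. Let $q$ and $q^T$ be the posterior distributions of $Y$ given $A_S$ and $A_T$. Let $f$ be a label that maximizes $q_y$. Then $\acc(S)=\E q_f$ and $\acc(T)=\E\max_yq^T_y\ge\E q^T_f$. Define the random variables
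\[
\xi_i=\ln P_i(A_i\mid f)-\sum_yq_y\ln P_i(A_i\mid y),\qquad i\in S,
\]
which do not depend on $T$.

By Bayes' formula, the difference $\ln(q_y/q^T_y)-\sum_{i\in D}\ln P_i(A_i\mid y)$ is the same for every $y$. Equating its value at $f$ with its average under $q$ gives
\begin{equation}\label{eq:id}
\ln\frac{q_f}{q^T_f}=\sum_{i\in D}\xi_i+\KL(q\,\|\,q^T).
\end{equation}
We have $q_f-q^T_f\le q_f\ln(q_f/q^T_f)$ and $q_f\le1$. Moreover, $\E\,\KL(q\,\|\,q^T)$ is the conditional mutual information $I(Y;A_D\mid A_T)$. Hence
\begin{equation}\label{eq:two}
\acc(S)-\acc(T)\le\sum_{i\in D}\E[q_f\xi_i]+I(Y;A_D\mid A_T).
\end{equation}

For $i\notin U$, conditional independence gives $I(Y;A_i\mid A_U)=H(A_i\mid A_U)-H(A_i\mid Y)$, which is nonincreasing in $U$. Let $S_{<i}=\{i'\in S:i'<i\}$. By the chain rule,
\[
I(Y;A_D\mid A_T)=\sum_{i\in D}I(Y;A_i\mid A_{T\cup S_{<i}})\le\sum_{i\in D}I(Y;A_i\mid A_{S_{<i}}).
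\]
Thus the right side of~\eqref{eq:two} is at most a sum over $i\in D$ of terms that do not depend on $T$. Averaging over $T$ and using the chain rule again,
\[
\acc(S)-\E\,\acc(T)\le\delta\,\E\Big[q_f\sum_{i\in S}\xi_i\Big]+\delta\,I(Y;A_S).
\]
Here $I(Y;A_S)\le H(\pi)$. For the other term, \eqref{eq:id} with $T=\emptyset$ gives $\sum_{i\in S}\xi_i\le\ln(1/\pi(f))$. Therefore
\[
\E\Big[q_f\sum_{i\in S}\xi_i\Big]\le\E\sum_yq_y\ln\frac1{\pi(y)}=H(\pi),
\]
which finishes the proof.\qed

\section{Proof of Lemma~\ref{lem:lp}}

\paragraph{Approximating the maximum.}
Let $\Sigma$ be the probability simplex in $\R^M$. For $t\in\Sigma$ and $v\ge0$ write $v^t=\prod_yv_y^{t_y}$, with $0^0=1$. We claim that the functions $v\mapsto v^t$ with rational $t\in\Sigma$ span a dense subspace of $C(\Sigma)$.

Otherwise some nonzero finite signed measure $\nu$ on $\Sigma$ annihilates all of them. Let $\Sigma_F$ be the set of points with support exactly $F$. Choose $F$ maximal such that the restriction of $\nu$ to $\Sigma_F$ is nonzero. For $t\in\Sigma_F$, the function $v^t$ vanishes unless the support of $v$ contains $F$. So $\int_{\Sigma_F}v^t\,d\nu=0$ for rational $t\in\Sigma_F$, and by dominated convergence for all $t\in\Sigma_F$. If $|F|=1$, this is already a contradiction. If $|F|>1$, fix $y_0\in F$ and use the coordinates $z_y=\ln(v_y/v_{y_0})$, $y\in F\setminus\{y_0\}$, on $\Sigma_F$. Then $v^t=v_{y_0}\exp(\sum_yt_yz_y)$. The Laplace transform of $v_{y_0}\,d\nu$ in these coordinates converges absolutely and vanishes on a nonempty open set. By uniqueness of Laplace transforms this measure is zero, a contradiction.

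By the claim and homogeneity, there are rational $t_1,\dots,t_D\in\Sigma$ and rational $\kappa_1,\dots,\kappa_D$, depending only on $M$ and $\eta$, such that
\[
\Big|\max_yv_y-\sum_{l=1}^D\kappa_lv^{t_l}\Big|\le\frac\eta4\sum_yv_y\qquad\text{for all }v\ge0 .
\]
Apply this to each term of~\eqref{eq:acc}. With $\rho_{ijl}=\sum_aP_{ij}(a\mid\cdot)^{t_l}$ we obtain
\begin{equation}\label{eq:prod}
\Big|\acc_j(S)-\sum_{l=1}^D\kappa_l\,\pi_j^{t_l}\prod_{i\in S}\rho_{ijl}\Big|\le\frac\eta4 .
\end{equation}
The weighted AM--GM inequality shows that $\pi_j^{t_l}$ and $\rho_{ijl}$ lie in $[0,1]$.

\paragraph{A compact program.}
Fix a plan and a task $j$. Scan the workers in order, deciding for each whether it belongs to $S$. Keep as a state the number of chosen workers and the $D$ running products in~\eqref{eq:prod}. Store factors and products on a grid in $[0,1]$, with error at most $\zeta$ in each rounding. All factors are at most $1$, so each final product has error at most $2(n+1)\zeta$. Choose $\zeta=\Theta(1/n)$ with $2(n+1)\zeta\sum_l|\kappa_l|\le\eta/4$.

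This gives a layered graph with $n^{O(D)}$ nodes. After we remove the states with too many workers, its paths from the first layer to the last correspond to the admissible sets. The last node of a path determines $\acc_j(S)$ to within $\eta/2$. A distribution on paths gives a unit flow, and every unit flow decomposes into polynomially many paths. The constraints of~\eqref{eq:lp} and the approximate objective are linear in the flows. We can therefore maximize the approximate objective in polynomial time.

There are polynomially many plans, and we keep the best solution found. An optimal assignment is feasible for the plan that lists its tasks with more than $\eta s$ workers, together with their sizes. Hence our solution has approximate value at least $\OPT-\eta/2$ and true value at least $\OPT-\eta$.\qed

\section{Proof of Lemma~\ref{lem:round}}

We use the elementary inequality
\begin{equation}\label{eq:mom}
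x_+^p\le\Big(\frac p{e\theta}\Big)^pe^{\theta x}\qquad(x\in\R,\ \theta>0).
\end{equation}

\paragraph{The case $b\le c$.}
Sample the sets independently. Given $S_j=S$, we have $N_i-\E N_i\le1+V$, where $V$ is the centered load from the other tasks. That load is a sum of independent Bernoulli variables with total mean at most $b$. So $\E e^{\theta V}\le e^{\theta^2b}$ for $0\le\theta\le1$. Taking $\theta=\sqrt{p/b}$ in~\eqref{eq:mom} gives $(\E V_+^p)^{1/p}\le\sqrt{pb}$, and the first bound follows.

The charges of tasks in $J$ are constant, and all other charges lie in $[0,\eta s]$. Task $j$ therefore contributes at most $\eta s$ to $W-\E W$. The other tasks contribute a centered variable of variance at most $\eta s\cdot s$. Since $\E W\le s$, the conditional mean of $(W-s)_+$ is at most $(\eta+\sqrt\eta)s$.

\paragraph{The case $c<b$.}
For an admissible set define $\phi_j(S)\in\R^{n+1}$ as follows. Its first $n$ coordinates are the indicator vector of $S$. Its last coordinate is $\lfloor\sqrt c\rfloor\,w_j(S)/(\eta s)$. Two admissible sets of the same task satisfy $\|\phi_j(S)-\phi_j(S')\|^2\le3c$.

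Put $\mu^{(L)}=\mu$ and perform rounds $\ell=L,\dots,1$. Before round $\ell$, all entries of $\mu^{(\ell)}$ are multiples of $2^{-\ell}$. Each task has an even number of sets whose entry is an odd multiple. Pair these sets within each task, and give a pair $(S,S')$ of task $j$ the vector $u=\phi_j(S)-\phi_j(S')$. Apply Fact~\ref{fact:gsw} to the vectors of all pairs, rescaled to norm at most one. Multiply all the resulting signs by one independent uniform sign, so that the sign vector $z$ has the same law as $-z$. For each pair, add $2^{-\ell}z_u$ to the entry of $S$ and subtract it from the entry of $S'$.

The result $\mu^{(\ell-1)}$ consists of probability distributions whose entries are multiples of $2^{-(\ell-1)}$. In the end $\mu_j^{(0)}$ is a point mass, which defines $S_j$. Every entry evolves as a martingale, so $S_j\sim\mu_j$.

Fix a coordinate, and let $V_\ell$ be that coordinate of $2^{-\ell}\sum_uz_uu$ in round $\ell$. The same coordinate of $\sum_j(\phi_j(S_j)-\E\phi_j(S_j))$ equals $\sum_\ell V_\ell$. Given the earlier rounds, Fact~\ref{fact:gsw} yields $\E e^{\theta V_\ell}\le e^{\sigma_\ell^2\theta^2/2}$ with $\sigma_\ell=2^{-\ell}\sqrt{120c}$. Apply~\eqref{eq:mom} to $\pm V_\ell$ with $\theta=\sqrt p/\sigma_\ell$. This bounds the conditional $p$-th absolute moment by $2(\sigma_\ell\sqrt{p/e})^p\le(\sigma_\ell\sqrt p)^p$. Now
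\[
\E\big[|V_\ell|^p\,\mathbf 1\{S_j=S\}\big]
=\E\big[|V_\ell|^p\mu_j^{(\ell-1)}(S)\big]
=\E\big[|V_\ell|^p\mu_j^{(\ell)}(S)\big]
\le(\sigma_\ell\sqrt p)^p\mu_j(S).
\]
The first equality is the martingale property. The second holds because $|V_\ell|^p$ is even in $z$, while $\mu_j^{(\ell-1)}(S)-\mu_j^{(\ell)}(S)$ is odd in $z$. Dividing by $\mu_j(S)$ and using Minkowski's inequality,
\[
\E\Big[\big|\textstyle\sum_\ell V_\ell\big|^p\ \Big|\ S_j=S\Big]^{1/p}\le\sqrt{120pc}\le11\sqrt{pc}.
\]
Coordinate $i$ gives the first bound. The last coordinate, with $p=2$, bounds the conditional mean of $|W-\E W|$ by $11\sqrt{2c}\,\eta s/\lfloor\sqrt c\rfloor\le32\eta s$. This gives the second bound.\qed

\section{Proof of Theorem~\ref{thm:upper}}

The output is feasible by construction. If $\Delta\ge b$, the claimed loss exceeds $1$ and there is nothing to prove. Assume $\Delta<b$. In the case $b\le c$ this implies $\Lambda<b$, so Lemma~\ref{lem:round} applies with $p=\Lambda$.

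After Step 3, the solution $\mu$ is still feasible, its value is at least $\OPT-2\eta-\Delta/b$, and $\E N_i\le b-\Delta$ for all $i$. We have $(x-\Delta)_+\le x_+^p/\Delta^{p-1}$ and $11\sqrt{\Lambda h}\le\Delta/e$. Hence
\[
\E[(N_i-b)_+\mid S_j=S]\le\Delta e^{-\Lambda}.
\]
Given all the sampled sets, Step 5 removes worker $i$ from $S_j$ with probability at most $(N_i-b)_+/b+(W-s)_+/s$. Given only $S_j=S$, each $i\in S$ is therefore removed with probability at most
\[
\delta=\Delta e^{-\Lambda}/b+32\sqrt\eta .
\]
Apply Lemma~\ref{lem:erase} for each $j$ and $S$, and average. The total loss is at most
\[
2\eta+\frac\Delta b+2\delta\ln M=\Big(1+\frac{2\ln2}{e^2}\Big)\frac\Delta b+2\eta+64\sqrt\eta\,\ln M .
\]
The first term is at most $1.2\Delta/b=36\sqrt{\Lambda h}/b$. The rest is at most $\varepsilon$ for a small enough constant $\eta$.\qed

\section{Proof of Lemma~\ref{lem:signs}}

Fix $x$ and let $g$ be uniform in $\{\pm1\}^t$. Split the support of $x$ into $q$ blocks, each of size at least $\lfloor u/q\rfloor\ge u/(2q)$. The contribution $Z$ of one block to $\langle g,x\rangle$ satisfies $\E Z^2\ge u/(2q)$ and $\E Z^4\le3(\E Z^2)^2$. The Paley--Zygmund inequality gives $\Prob(Z^2\ge\E Z^2/2)\ge1/12$. By symmetry, $Z\ge\sqrt{u/(4q)}$ with probability at least $1/24$. The blocks are independent, so $\langle g,x\rangle\ge\sqrt{qu}/2$ with probability at least $24^{-q}$.

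Draw $g_1,\dots,g_R$ independently. By the Chernoff bound, the conclusion fails for $x$ with probability at most $\exp(-24^{-q}R/8)<(B+1)^{-t}$. A union bound over $x$ completes the proof.\qed

\section{Proof of Lemma~\ref{lem:crowd}}

\paragraph{Two classes.}
Let each worker be correct with probability $(1+\omega)/2$, where $\omega=1/\lceil\sqrt d\rceil$. The Bayes rule is the majority vote. A worker added to $2k$ others matters only when they tie. So for $2k<d$,
\[
\alpha(2k+1)-\alpha(2k)=\frac\omega2\binom{2k}k4^{-k}(1-\omega^2)^k\ge\frac1{4\sqrt d}\cdot\frac1{\sqrt{2d}}\cdot\frac12\ge\frac1{12d}.
\]
Since $d$ is odd, going from $d$ to $d-\ell$ workers crosses $\lceil\ell/2\rceil$ such steps. Thus $\alpha(d)-\alpha(d-\ell)\ge\ell/(24d)$.

\paragraph{Many classes.}
Let $D=K^2$ and $\rho=D/d\le1/2$. The label $y$ is uniform on $\mathbb F_2^D$, and the unused classes have prior zero. Each worker is active with probability $\rho$. An active worker draws a uniform $z\in\mathbb F_2^D$, and an inactive one sets $z=0$. The answer is $(z,\langle z,y\rangle)$, which takes at most $2^{D+1}\le M$ values.

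The posterior is uniform on a coset of the common kernel of the reported vectors. Let $\psi(\nu)$ be the expected reciprocal of the size of this kernel when $\nu$ workers are active. This function is nondecreasing. With $D-2$ vectors the kernel has at least four points, so $\psi(D-2)\le1/4$. With $D$ vectors its expected size is at most $2$, so $\psi(D)\ge1/2$ by Jensen's inequality. For $V\sim\mathrm{Bin}(k,\rho)$ we obtain
\[
\alpha(k+1)-\alpha(k)=\rho\,\E[\psi(V+1)-\psi(V)]\ge\frac\rho4\min_{\nu\in\{D-2,D-1\}}\Prob(V=\nu).
\]
Suppose $d-\lfloor d/K\rfloor\le k<d$. Then $D/2\le D-K\le k\rho\le D$. For both values of $\nu$ we have $1\le\nu\le k-1$ and $|\nu-k\rho|\le K$. The standard Stirling bound, together with $\KL\le\chi^2$, gives
\[
\Prob(V=\nu)\ge\frac{e^{-k\,\KL(\nu/k\,\|\,\rho)}}{\sqrt{8\nu}}
\ge\frac1{\sqrt{8D}}\exp\Big(-\frac{(\nu-k\rho)^2}{k\rho(1-\rho)}\Big)\ge\frac{e^{-4}}{\sqrt8\,K}.
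\]
Each of the last $\lfloor d/K\rfloor\ge d/(2K)$ increments is therefore at least $K/(625d)$. This implies~\eqref{eq:crowd}.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Put $\beta_1=\beta/(4B+2)$. We first give a reduction from the following constant-size data, which we choose at the end:
\begin{itemize}
\item integers $1\le t\le b$ and $R\ge1$ with $d:=3R\le c$, and a $(d,K)$-crowd with $K\ge1$;
\item vectors $g_1,\dots,g_R\in\{\pm1\}^t$ and numbers $\tau,\theta>0$ such that every $x\in\{-1,\dots,B-1\}^t$ with at least $u:=\lceil\beta_1t\rceil$ nonzero entries has $|\langle g_r,x\rangle|\ge\tau$ for at least a $\theta$ fraction of the indices $r$.
\end{itemize}

\paragraph{Construction.}
Take an instance $\mathcal T$ of Fact~\ref{fact:3dm}. We may assume $N\le|\mathcal T|\le BN$. Replacing it by $b$ disjoint copies, we may also assume that $b$ divides $|\mathcal T|-N$. Fix an arbitrary partition $\mathcal T_0$ of the elements into $N$ triples, not necessarily from $\mathcal T$.

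There are $2b$ layers of tasks, and each layer has a sign for every $r\in[R]$.
\begin{itemize}
\item For $k\in[t]$, the \emph{real} layer $k$ has one task for each triple of $\mathcal T$, and has signs $g_r(k)$.
\item Each of the other layers has one task for each triple of $\mathcal T_0$. For every $k\in[t]$, one of them has signs $-g_r(k)$. Of the rest, $b-t$ have all signs $+1$ and $b-t$ have all signs $-1$.
\end{itemize}
For every $r$, exactly $b$ layers have each sign. Put $n_0=t(|\mathcal T|-N)$. The number of tasks is $m=n_0+2bN\le(B+1)bN$, and all tasks have the prior of the crowd.

There is an ordinary worker $(e,r,\sigma)$ for every element $e$, index $r\in[R]$ and sign $\sigma$. This worker is \emph{qualified} for a task if the triple of the task contains $e$ and its layer has sign $\sigma$ at $r$. On such tasks the worker has the confusion matrix of the crowd. Every task has exactly $d$ qualified workers. There are also $n_0/b$ \emph{experts}, who report the true label on all tasks of real layers. All other answers are independent of the label. Set $s=nm$ and
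\[
v=\frac{n_0+2bN\alpha(d)}m .
\]

\paragraph{Completeness.}
Suppose that $\mathcal T$ has a perfect matching. Give the experts the $n_0$ real tasks whose triples lie outside the matching. Give every other task its $d\le c$ qualified workers. Each ordinary worker receives one task from each of $b$ layers. The assignment is feasible and has accuracy $v$.

\paragraph{Soundness.}
Suppose that $\mathcal T$ has at most $(1-\beta)N$ disjoint triples, and let $X$ be feasible. Choose a set of exactly $n_0$ real tasks that contains every real task with an expert, and bound their accuracies by $1$. Call the other $2bN$ tasks \emph{open}. Define $x_e(k)$ as the number of open tasks of real layer $k$ that contain $e$, minus one. Put $a_e=\sum_kx_e(k)$. There are $tN$ open real tasks, so $\sum_ea_e=0$.

We first show that many vectors $x_e$ are dense. Fix $k$ and suppose that $\nu$ elements have $x_e(k)\ne0$. From the open triples of layer $k$, remove the at most $B\nu$ that meet these elements. The remaining triples are disjoint and cover at least $3N-(2B+1)\nu$ elements. Hence $\nu\ge3\beta N/(2B+1)=2\beta_1\cdot3N$. So at least a $2\beta_1$ fraction of all entries $x_e(k)$ are nonzero. It follows that at least $3\beta_1N$ elements $e$ have at least $u$ nonzero entries in $x_e$. Call these elements \emph{dense}.

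Next we compare the lost accuracy with the overload of the workers. Suppose that open task $j$ lacks $\ell_j$ of its qualified workers, so that its accuracy is $\alpha(d-\ell_j)$. Call it \emph{abandoned} if $\ell_j>d/K$, and \emph{served} otherwise. Let $z_e$ be the number of abandoned tasks that contain $e$. Let $n_{e,r,\sigma}$ be the number of served tasks for which worker $(e,r,\sigma)$ is qualified, and put
\[
o_e=\frac1R\sum_{r,\sigma}(n_{e,r,\sigma}-b)_+,\qquad \Phi=\sum_e(z_e+Ko_e).
\]
Each worker takes at most $b$ tasks, so the sum of $\ell_j$ over served tasks is at least $R\sum_eo_e$. There are $\frac13\sum_ez_e$ abandoned tasks. By~\eqref{eq:crowd} and $d=3R$,
\begin{equation}\label{eq:phi}
m\,(v-\acc(X))\ge\gamma_0\Phi/3 .
\end{equation}

It remains to bound $\Phi$ from below. Worker $(e,r,\sigma)$ is qualified for exactly
\begin{equation}\label{eq:demand}
b+\tfrac12\big(a_e+\sigma\langle g_r,x_e\rangle\big)
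\end{equation}
open tasks. Summing over both signs gives $n_{e,r,+}+n_{e,r,-}=2b+a_e-z_e$, so $o_e\ge a_e-z_e$. Together with $\sum_ea_e=0$ and $K\ge1$, this yields
\[
\tfrac12\sum_e|a_e|=\sum_e(a_e)_+\le\Phi .
\]
Put $z_e'=z_e+|a_e|/2$. Then $\sum_e(z_e'+Ko_e)\le2\Phi$.

Let $e$ be dense. For at least a $\theta$ fraction of the indices $r$, one of the two signs makes~\eqref{eq:demand} at least $b+(\tau-|a_e|)/2$. At most $z_e$ of those tasks are abandoned. Thus $o_e\ge\theta(\tau/2-z_e')_+$, and so $z_e'+Ko_e\ge\min\{1,K\theta\}\,\tau/2$. Sum this over the dense elements and use~\eqref{eq:phi} with $m\le(B+1)bN$. We get
\begin{equation}\label{eq:gap}
v-\acc(X)\ge\frac{\gamma_0\beta_1}{4(B+1)}\cdot\frac{\min\{1,K\theta\}\,\tau}{b}.
\end{equation}

\paragraph{Choice of parameters.}
Fix an integer $C>8\ln(B+1)$. All implied constants below are absolute.
\begin{enumerate}
\item[1)] Suppose $\min\{c/h,\log_2M\}\ge2304C$. Take $t=h$. Let $q\ge1$ be the largest integer with $q\le u$ and $4C\cdot576^q\le\min\{c/h,\log_2M\}$. By maximality, $q=\Omega(\lambda)$. Put $K=24^q$ and $R=CtK^2+1$. Then $2K^2\le d\le4CtK^2\le c$ and $K^2+1\le\log_2M$. Lemmas~\ref{lem:signs} and~\ref{lem:crowd} supply the data, with $K\theta=1/2$ and $\tau=\sqrt{qu}/2=\Omega(\sqrt{\lambda h})$.
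\item[2)] Suppose that case 1 fails, so that $\lambda=O(1)$, and that $c\ge2304C$. Take $t=\min\{b,\lfloor c/(2304C)\rfloor\}=\Omega(h)$ and $R=576Ct+1$. Then $d$ is odd and at most $c$. Use the binary crowd and Lemma~\ref{lem:signs} with $q=1$. This gives $K\theta=1/48$ and $\tau=\sqrt u/2=\Omega(\sqrt{\lambda h})$.
\item[3)] Otherwise $3\le c<2304C$, so $\lambda h=O(1)$. Take $t=R=1$, $g_1=(1)$ and the binary crowd with $d=3$. Then $K=\theta=\tau=1$.
\end{enumerate}
In every case, \eqref{eq:gap} is at least $G$ for a suitable absolute $\gamma$. When $M=2$, case 1 cannot occur, so the instance lies in the symmetric binary model. This proves the NP-hardness claims.

Finally, $d$ is a constant, so the accuracy of an assignment in these instances can be computed exactly in polynomial time. Suppose that an algorithm has loss $G/2$. If $\OPT\ge v$, Markov's inequality shows that its output has accuracy above $v-G$ with probability at least $1/2$. If $\OPT\le v-G$, this never happens. A polynomial-time algorithm of this kind would give $\mathrm{NP}=\mathrm{RP}$.\qed

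\end{document}
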